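# On the Number of Switches and the Size of Saturated-Linear Continuous-Time Hopfield Nets

Claude

*Autonomous unpublished manuscript*

### Abstract

Limits on simulation by continuous-time symmetric Hopfield nets with the saturated-linear activation function are established. It is proved that a net of $m$ units with $L$-bit rational weights changes its pattern of saturated units at most $2^{O(m^2)}L^{6m}$ times, from any real initial state and over infinite time. Consequently, $\Omega(\sqrt n)$ units are needed for a step-by-step simulation of some convergent networks of $n$ binary neurons, provided that the simulated states are read by affine threshold tests and the weights have $2^{O(\sqrt n)}$ bits. Under these conditions the known linear-size simulation can be improved at most quadratically, even with arbitrarily small signals and unlimited time. For real weights, the number of changes is bounded by a constant that depends only on the net. Hence no fixed net simulates a universal Turing machine with the usual real-number input encoding and a semialgebraic accepting set.

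### Keywords

continuous-time Hopfield net, size lower bound, piecewise linear dynamics, number of switches, analog computation

## 1 Introduction

This paper examines how small a continuous-time symmetric network (Cohen and Grossberg, 1983; Hopfield, 1984) can be if it is to follow a long discrete computation. All units use the saturated-linear activation function. Šíma (2000) showed that $18n+7$ such units can simulate any convergent computation of $n$ binary neurons with asymmetric weights; see also Šíma and Orponen (2003a). He asked for upper bounds on the power of continuous-time nets. In particular, he asked whether one fixed net can be universal, as happens for discrete-time analog networks (Siegelmann and Sontag, 1995).

The Lyapunov function does not settle these questions. It excludes sustained oscillations, but a convergent system may still oscillate forever with decreasing amplitude. A net of constant size might thus conceivably run a damped clock and perform each new step on a smaller scale than the previous one. A lower bound on the size must therefore count events of every amplitude.

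Such a count will be given here. A *switch* is a time at which some unit enters or leaves saturation. It will be proved in sections 3 and 4 that every trajectory of a symmetric net with $m$ units and $L$-bit weights has at most
$$2^{O(m^2)}L^{6m}$$
switches. The bound is independent of the initial state and of the running time. It remains $2^{O(m^2)}$ even for weights of $2^{O(m)}$ bits.

Two consequences are drawn in section 5. First, a net with weights of $2^{O(\sqrt n)}$ bits needs $\Omega(\sqrt n)$ units to display the successive states of an $n$-neuron counter through affine threshold tests. No margin is required in these tests. Second, a fixed net, even with real weights, cannot decide the parity of the input length under the Siegelmann–Sontag encoding with a semialgebraic accepting set. With these conventions the question of strong universality has a negative answer for symmetric nets.

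The closest earlier results on this model go in the opposite direction. The counters of Šíma (2000) and of Šíma and Orponen (2003b) have $2^{\Omega(m)}$ switches. No explicit upper bound over infinite time seems to have been published. For general piecewise analytic and piecewise linear systems, finiteness on bounded time intervals is due to Sussmann (1982) and Çamlıbel et al. (2006), and our lemma 1 is a quantitative statement of that kind. Long-time switching of conewise linear systems was studied by Shen et al. (2010).

Another relevant subject is the geometry of gradient trajectories. Finite length follows from Łojasiewicz inequalities, which Forti and Tesi (2006) applied to symmetric piecewise linear networks. Kurdyka et al. (2000) controlled the direction of approach to a limit by dividing the energy by a power of the distance. Both ideas are used in section 4.4. Non-oscillation of gradient trajectories has recently been announced for analytic and for definable potentials (arXiv:2612.21513; arXiv:2612.33902). A size lower bound, however, needs the explicit dependence on the dimension. This is obtained from a new no-return estimate (lemma 4), combined with the sign-pattern bound of Warren (1968).

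Section 2 fixes the model. Section 3 states the main theorem and reduces it to two lemmas, which are verified in section 4. Section 5 derives the lower bounds, and section 6 lists the remaining questions.

## 2 Preliminaries

A *Hopfield net* has $m\ge2$ units, a real symmetric weight matrix $V$, and a bias vector $b$. Its state $y(t)\in[0,1]^m$ evolves for $t\ge0$ by
$$\dot y=-y+\sigma(\xi),\qquad \xi=Vy+b, \tag{2.1}$$
where $\sigma(a)=\min(1,\max(0,a))$ acts on each coordinate. The net has *$L$-bit weights*, $L\ge2$, if all entries of $V$ and $b$ are quotients of $L$-bit integers.

The *status* of unit $p$ is *saturated at 0* if $\xi_p\le0$, *saturated at 1* if $\xi_p\ge1$, and *unsaturated* otherwise. The vector of statuses is the *mode*. A *switch* is a time $t>0$ that has no neighborhood on which the mode is constant.

Norms of vectors are Euclidean, and norms of matrices are operator norms. Put
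$$H=V-\mathrm{Id},\qquad E(x)=\tfrac12\langle x,Hx\rangle+\langle b,x\rangle .$$
The curve $x=\sigma(\xi)$ is called the *output path*. Since
$$\dot\xi=-\xi+b+V\sigma(\xi), \tag{2.2}$$
every unsaturated unit satisfies $\dot x_p=(Hx+b)_p$. Thus, while the mode is constant, $x$ follows the gradient of the restriction of $E$ to a face of the cube.

For a set $S$ of units, let $\Pi_S$ be the projection onto the coordinate subspace $\mathbb R^S$, and let $H_S=\Pi_SH\Pi_S$. Let $\Lambda$ be the set of eigenvalues of all the matrices $H_S$. For $J\subseteq S$ and $c\in\mathbb R^S$, consider two linear systems in the unknown $z\in\mathbb R^S$:
$$H_Sz+c=0, \tag{2.3}$$
$$z_p=0,\quad \bigl(H_S^{\,j}(H_Sz+c)\bigr)_p=0\qquad(p\in J,\ 0\le j<m). \tag{2.4}$$
By the Cayley–Hamilton theorem, system 2.4 describes the initial points of those solutions of $\dot z=H_Sz+c$ whose coordinates in $J$ vanish identically. For $c=0$ its solution set is an $H_S$-invariant subspace, denoted by $U(S,J)$.

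A number $\kappa\ge12^{m+2}$ is a *condition bound* for the net if the following hold.

- **(K1)** $\|H\|\le\kappa$ and $|b|\le\kappa$.
- **(K2)** Distinct elements of $\Lambda$ differ by at least $1/\kappa$.
- **(K3)** Let $c=0$, or $c=\Pi_S(Hv+b)$ with $v\in\{0,1\}^m$. If $z\in\mathbb R^S$ satisfies every equation of one of the systems 2.3, 2.4 with error at most $\delta\le1/\kappa$, then that system has an exact solution within distance $\kappa\delta$ of $z$.

Only finitely many matrices and linear systems are involved, so every real net has a condition bound. For $L$-bit weights one may take
$$\log\kappa=m^{O(1)}L. \tag{2.5}$$
Indeed, after denominators are cleared, all coefficients have $m^{O(1)}L$ bits. Cramer's rule bounds both the correction needed in a solvable system and an integer certificate for an unsolvable one, which gives (K3). For (K2), a nonzero difference of two eigenvalues of integer $m\times m$ matrices is an algebraic integer of degree at most $m^2$. Here its conjugates have size at most $2^{m^{O(1)}L}$, and their product is at least 1 in absolute value.

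All constants in $O(\cdot)$ are absolute.

## 3 Counting the Switches

The main result is the following.

**Theorem 1** *Every trajectory of a saturated-linear symmetric Hopfield net with $m$ units and condition bound $\kappa$ has at most $2^{O(m^2)}(\log\kappa)^{6m}$ switches in $(0,\infty)$. For $L$-bit weights it has at most $2^{O(m^2)}L^{6m}$ switches.*

**Proof:** The second statement follows from the first by equation 2.5. Fix a trajectory and put $\tau_0=\kappa^{-3}$. Switches that lie close together are handled by the next lemma, proved in section 4.1.

**Lemma 1** *An interval of length $\tau_0$ contains at most $9^{m^2}+1$ switches.*

It remains to bound the size of a *separated* set of switches, meaning one whose elements are at least $\tau_0$ apart. The times will be colored according to the approximate values of certain polynomials in the state. Between two times of equal color, the dominant part of the motion turns out to be a linear flow that does not involve the switching units. This part can be subtracted exactly. The remainder, however small, is then magnified and treated in the same way in a space of lower dimension.

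### 3.1 Reduced Paths

For a closed time interval $I$, let $S(I)$ be the set of units that are unsaturated at some time in $I$. Let $J(I)\subseteq S(I)$ be the set of units whose status is not constant on $I$. Write $U(I)=U(S(I),J(I))$.

A *reduced path* on $I$ is a continuous curve $x:I\to\mathbb R^m$ such that

- $x_p=0$ whenever unit $p$ is saturated;
- $\dot x_p=(Hx)_p$ whenever unit $p$ is unsaturated;
- $x_p-\sigma(\xi_p)$ is constant on $I$ for every $p\in J(I)$.

Statuses always refer to the fixed trajectory. The restriction of a reduced path to a subinterval is again reduced.

**Lemma 2** *(a) If $I'\subseteq I$, then $U(I)\subseteq U(I')$. (b) If $I$ carries a reduced path, then it carries one orthogonal to $U(I)$. (c) If a reduced path on $I$ vanishes at some time, then the mode is constant on $I$.*

**Proof:** Write $S,J,U$ for the objects belonging to $I$. Vectors in $U$ are supported on $S\setminus J$, the set of units that are unsaturated throughout $I$.

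(a) Since $S\setminus J\subseteq S(I')\subseteq S$ and $U$ is $H_S$-invariant, $H_{S(I')}$ agrees with $H_S$ on $U$. Also $J(I')\subseteq J$, and the inclusion follows.

(b) Let $z$ be the orthogonal projection of the reduced path $x$ onto $U$. This projection commutes with the symmetric matrix $H_S$, and $\dot x$ agrees with $H_Sx$ on $S\setminus J$. Hence $\dot z=H_Sz$. The coordinates of $z$ outside $S\setminus J$ vanish, so $x-z$ is reduced.

(c) Between switches $|\dot x|\le\kappa|x|$, so $x$ vanishes identically. Then $\sigma(\xi_p)$ is constant for every $p\in J$, which forces $J=\emptyset$. ∎

### 3.2 The Coloring Scheme

Given a coloring of times, call $[s,t]$ a *return* if $t-s\ge\tau_0$ and $s,t$ have the same color. The following lemma is proved in sections 4.2–4.5.

**Lemma 3** *There is $Z=2^{O(m)}(\log\kappa)^3$ with these properties.*

*(a) The interval $[0,\infty)$ has a coloring with at most $Z^m$ colors in which every return carries a reduced path.*

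*(b) Let $I$ carry a nowhere vanishing reduced path orthogonal to $U(I)$, and let $d=m-\dim U(I)$. Then $I$ has a coloring in which each color has a rank $k\in\{1,\dots,d\}$, at most $Z^k$ colors have rank $k$, and every return $I'$ of rank $k$ satisfies $\dim U(I')\ge\dim U(I)+k$.*

Any finite separated set of colored times can be divided into blocks as follows. The first block runs from the first time to the last time of the same color. It is removed, and the procedure is repeated. Each color starts at most one block, and each block is a single time or spans a return.

Let $I$ carry a reduced path, and let $d=m-\dim U(I)$. It will be shown by induction on $d$ that a separated set of switches in $I$ has at most $2(2Z)^d$ elements. Choose the path orthogonal to $U(I)$. If it vanishes somewhere, as it must when $d=0$, then only the endpoints of $I$ can be switches. Otherwise lemma 3(b) and the induction hypothesis, applied to each block, give the bound
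$$\sum_{k=1}^dZ^k\cdot2(2Z)^{d-k}\le2(2Z)^d .$$

By lemma 3(a), a separated set of switches in $(0,\infty)$ therefore has at most $2Z^m(2Z)^m$ elements. Every switch lies within $\tau_0$ of an element of a maximal such set. Lemma 1 now gives the bound of theorem 1, subject to the verification of lemmas 1 and 3.

## 4 Formal Verification

Section 4.1 proves lemma 1. Section 4.2 contains the no-return estimate, and section 4.3 converts its approximate conclusion into an exact one. Section 4.4 limits the range of scales that have to be distinguished. The colors are defined in section 4.5.

### 4.1 Short Intervals

Write $a^+=\max(0,a)$, so that $\sigma(a)=a^+-(a-1)^+$. Put $z=(\xi,1)\in\mathbb R^{m+1}$ and measure time in units of $\kappa^{-2}$. Equation 2.2 takes the form
$$\dot z=Az+\sum_{i=1}^{2m}a_i\,\ell_i(z)^+,\qquad \|A\|+\sum_i|a_i|\le1, \tag{4.1}$$
where the $\ell_i$ are linear forms of norm at most 1 whose signs determine the mode. The given interval now has length at most $1/(12\lambda)$, where $\lambda=12^{m+1}$.

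It suffices to cut the interval into at most $3^m$ open intervals, on each of which some $\ell_i(z)$ has constant sign. On such an interval the corresponding term can be deleted or absorbed into $A$, which preserves the norm condition. After $2m$ rounds there are at most $9^{m^2}$ open intervals of constant mode, as required.

Define
$$X_{ij}=\lambda^{-j}\ell_i(A^jz),\qquad Y_j=\max_{i,\ j'\le j}|X_{ij'}| .$$
Equation 4.1 gives
$$|\dot X_{ij}-\lambda X_{i,j+1}|\le Y_0. \tag{4.2}$$
Say that an interval has *order $j$ with constant $C$* if, for some $i$, both $X_{ij}\ne0$ and $Y_j\le C|X_{ij}|$ hold throughout it.

By the Cayley–Hamilton theorem, $|X_{i,m+1}|\le2^{m+1}\lambda^{-1}Y_m\le Y_m$. Hence $|\dot X_{ij}|\le2\lambda Y_m$ for $j\le m$. By Gronwall's inequality, each of these functions changes by at most half the initial value of $Y_m$. If that value is zero, all $\ell_i(z)$ vanish identically. Otherwise the initially largest $|X_{ij}|$ shows that the interval has order at most $m$ with constant 3.

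Suppose that an open interval has order $j\ge1$ with constant $C\le\lambda/2$, witnessed by $i$. Put $\phi=X_{i,j-1}$. By inequality 4.2, $|\dot\phi|\ge\frac\lambda2|X_{ij}|>0$, so $\phi$ is strictly monotone. For all $i'$ and all $j'<j$,
$$|\dot X_{i'j'}|\le2\lambda Y_j\le4C|\dot\phi| .$$
Let $t_0$ minimize $|\phi|$ on the closure of the interval, and let $a=Y_{j-1}(t_0)$. Then $|\phi(t)-\phi(t_0)|\le|\phi(t)|$ for all $t$ in the interval.

The times with $4C|\phi(t)-\phi(t_0)|\le a/2$ form a subinterval, which is at most one point if $a=0$. If $a>0$, the function attaining $Y_{j-1}(t_0)$ shows that this subinterval has order less than $j$ with constant 3. On the at most two remaining subintervals, $\phi\ne0$ and
$$Y_{j-1}(t)\le a+4C|\phi(t)-\phi(t_0)|\le12C|\phi(t)| .$$
They have order $j-1$ with constant $12C$.

After at most $m$ such steps there are at most $3^m$ intervals of order 0. The constants never exceed $3\cdot12^m\le\lambda/2$. On an interval of order 0, some $\ell_i(z)$ has no zero. This proves lemma 1. ∎

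### 4.2 The No-Return Estimate

In this subsection $E$ is any polynomial of degree at most 2 on $\mathbb R^m$, and $\{A_\alpha\}$ is any finite family of affine subspaces. A *gradient path* is a continuous curve $x:[0,T]\to\mathbb R^m$ made of finitely many arcs. In the interior of each arc, $x$ lies in some $A_\alpha$ and $\dot x$ is the gradient of the restriction of $E$ to $A_\alpha$. The index $\alpha$ is said to be *used* at these times. Along a gradient path, $\frac d{dt}E(x)=|\dot x|^2$.

In suitable orthonormal coordinates on $A_\alpha$, the polynomial $E$ equals $\sum_i(\frac12\lambda_iz_i^2+c_iz_i)$ plus a constant. The *slow subspace* of $A_\alpha$ is defined by the equations $\lambda_iz_i+c_i=0$ for all $i$ with $|\lambda_i|>1/4$. Let $\pi_\alpha$ be the orthogonal projection of $\mathbb R^m$ onto it, and put
$$r_\alpha(x)=x-\pi_\alpha x,\qquad e_\alpha=E\circ\pi_\alpha,\qquad g_\alpha=\nabla e_\alpha .$$
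The linear part $Q_\alpha$ of $r_\alpha$ is an orthogonal projection. The linear part $G_\alpha$ of $g_\alpha$ is symmetric, with norm at most $1/4$. When $\alpha$ is used, the fast velocity $f=Q_\alpha\dot x$ satisfies
$$\dot x=g_\alpha(x)+f,\qquad|r_\alpha(x)|\le4|f|,\qquad|E(x)-e_\alpha(x)|\le2|f|^2, \tag{4.3}$$
as is seen coordinate by coordinate.

Let $\mathcal M$ be a finite set of affine functions with gradients of norm at most 1. The *basic functions* are of two kinds:

- the members of $\mathcal M$, and the coordinates of all $r_\alpha$ and all $g_\alpha-g_{\alpha'}$;
- the differences $e_\alpha-e_{\alpha'}$ and $E-e_\alpha$.

Put $D_\beta\psi=\langle g_\beta,\nabla\psi\rangle$. The *tests* are the polynomials $D_\beta^j\psi$, with $\psi$ basic, $\beta$ arbitrary and $j\ge0$. They have degree at most 2.

If $\psi$ has Hessian $M$ and gradient $l$ at the origin, then $D_\beta\psi$ has Hessian $G_\beta M+MG_\beta$, and at the origin it has gradient $G_\beta l+Mg_\beta(0)$ and value $\langle g_\beta(0),l\rangle$. Writing $\|\psi\|=|\psi(0)|+|l|+\|M\|$, one obtains by iteration
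$$\|D_\beta^j\psi\|=O\bigl(2^{-j}(1+|g_\beta(0)|)^2\|\psi\|\bigr). \tag{4.4}$$

**Lemma 4** *There is $K=m^{O(1)}$, independent of $E$ and of the subspaces, for which the following holds. Let $x$ be a gradient path with $1/2\le T\le1$, and let $0<\theta\le1$. Suppose that every test $\psi$ satisfies*
$$|\psi(x(T))-\psi(x(0))|\le|\psi(x(0))|/K+\theta^2. \tag{4.5}$$
*Then every member of $\mathcal M$ that vanishes somewhere on the path is at most $K\theta$ in absolute value on the whole path.*

**Proof:** Put $\eta=1/K$. The symbol $\lesssim$ hides a factor $m^{O(1)}$ that does not depend on $\eta$. A sufficiently large polynomial $K$ makes $\sqrt\eta$ small compared with the reciprocals of all these factors. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to functions on $[0,T]$.

*Step 1: a scalar estimate.* Let $\varphi_0,\varphi_1,\dots$ be $C^1$ functions with uniformly bounded derivatives such that
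$$\dot\varphi_j=\varphi_{j+1}+\chi_j,\qquad|\varphi_j(T)-\varphi_j(0)|\le\eta|\varphi_j(0)|+\theta^2 .$$
Suppose that $|\chi_j|\le a^jA$ and $\max\chi_j-\min\chi_j\le a^jB$, where $1\le a\le5/4$. Then
$$\nu:=\sup_ja^{-j}\|\dot\varphi_j\|_\infty\lesssim\eta\min|\varphi_0|+\eta A+B+\theta^2. \tag{4.6}$$
Indeed, $|\varphi_0(0)|\le\min|\varphi_0|+\nu$, and $|\varphi_j(0)|\le a^j(\nu+A)$ for $j\ge1$. The mean value of $\dot\varphi_j$ is at most $2\eta|\varphi_j(0)|+2\theta^2$ in absolute value. Moreover, $\dot\varphi_j$ differs from its mean by at most $\frac12\|\dot\varphi_{j+1}\|_\infty+a^jB$. Hence
$$\nu\le2\eta(\min|\varphi_0|+\nu+A)+2\theta^2+\tfrac58\nu+B,$$
which implies inequality 4.6.

*Step 2: a reference curve.* For each index $\alpha$ that is used at some time, put
$$\rho_\alpha=\|\dot x-g_\alpha(x)\|_2+\inf\{|\dot x(t)-g_\alpha(x(t))|:\alpha\text{ is used at }t\}.$$
Choose $\beta$ with the least $\rho_\beta$, and let $\rho=\max(\rho_\beta,K\theta)$. The aim is to find $\alpha$ with $\rho_\alpha<\rho$, which forces $\rho=K\theta$. Note that $\theta^2\le\eta\rho$ and $\theta^2\le\eta\rho^2$.

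Write $g,G,D$ for $g_\beta,G_\beta,D_\beta$, and put $w=\dot x-g(x)$. Define a constant vector $c$ by
$$\int_0^Te^{(T-t)G}(w(t)-c)\,dt=0 .$$
The symmetric matrix multiplying $c$ has eigenvalues at least $\frac12e^{-1/4}$, so $c$ is well defined and $|c|\lesssim\rho$. Let $\zeta$ solve $\dot\zeta=g(\zeta)+c$ with $\zeta(0)=x(0)$. Then $u=x-\zeta$ satisfies
$$\dot u=Gu+w-c,\qquad u(0)=u(T)=0,\qquad\|u\|_\infty\le\|\dot u\|_2\lesssim\rho. \tag{4.7}$$

For any basic $\psi$, step 1 applies to
$$\varphi_j=(D^j\psi)(\zeta),\qquad\chi_j=\langle c,(\nabla D^j\psi)(\zeta)\rangle .$$
The endpoint condition is assumption 4.5, since $\zeta$ and $x$ have the same endpoints. The derivatives are uniformly bounded by equation 4.4.

If $\psi$ is of the first kind, then $\chi_j=\langle c,G^j\nabla\psi\rangle$ is constant. Taking $a=1$, $A=|c|$ and $B=0$ gives
$$\sup_j\Bigl\|\frac d{dt}(D^j\psi)(\zeta)\Bigr\|_\infty\lesssim\eta\bigl(|\psi(x(t'))|+\rho\bigr)\qquad\text{for every }t'\in[0,T]. \tag{4.8}$$
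The same holds for the vector functions $r_\alpha$ and $g_\alpha-g$, with $D$ acting on each coordinate.

*Step 3: the work done along the reference curve.* Fix a time at which $\alpha$ is used. Put $q=g_\alpha-g$, and let $h=|\dot u|+\rho$ at this time. Since $Q_\alpha\dot\zeta=\frac d{dt}r_\alpha(\zeta)$, formulas 4.3 and 4.8 give $|Q_\alpha\dot\zeta|\lesssim\eta(|f|+\rho)$. As $f=Q_\alpha\dot\zeta+Q_\alpha\dot u$, it follows that
$$|f|\lesssim|\dot u|+\eta\rho,\qquad|Q_\alpha\dot\zeta|\lesssim\eta h. \tag{4.9}$$
Furthermore,
$$q(x)=w-f=c+\dot u-Gu-f, \tag{4.10}$$
so $|q(x)|\lesssim h$ at this time. Inequality 4.8 now yields
$$\sup_j\Bigl\|\frac d{dt}(D^jq)(\zeta)\Bigr\|_\infty\lesssim\eta h,\qquad\sup_j\|(D^jq)(\zeta)\|_\infty\lesssim h. \tag{4.11}$$
The second bound follows from the first by integration for $j=0$, and from $\varphi_j=\dot\varphi_{j-1}-\chi_{j-1}$ for $j\ge1$.

Next take $\psi=e_\alpha-e_\beta$, whose gradient is $q$. Iterating the identity $\nabla D\psi=G\nabla\psi+D\nabla\psi$ gives
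$$\nabla D^j\psi=\sum_{i=0}^j\binom jiG^{j-i}D^iq .$$
By the bounds 4.11, step 1 applies with $a=5/4$, $A\lesssim\rho h$ and $B\lesssim\eta\rho h$. Put $\Phi=E(x)-e_\beta(x)$. At the fixed time, formula 4.3 gives
$$|\psi(\zeta)|\le|\psi(x)|+|q(x)||u|+|u|^2\lesssim|\Phi|+h^2 .$$
Therefore $|\langle\dot\zeta,q(\zeta)\rangle|=|\dot\varphi_0|\lesssim\eta(|\Phi|+h^2)$.

Now $w=q(\zeta)+(G_\alpha-G)u+f$, and the matrices $G_\alpha-G$ and $Q_\alpha$ are symmetric. Hence
$$\langle\dot\zeta,w\rangle=\langle\dot\zeta,q(\zeta)\rangle+\Bigl\langle\frac d{dt}q(\zeta),u\Bigr\rangle+\langle Q_\alpha\dot\zeta,f\rangle .$$
By the bounds 4.9 and 4.11, at all but finitely many times,
$$|\langle\dot\zeta,w\rangle|\lesssim\eta\bigl(|\Phi|+|\dot u|^2+\rho^2\bigr). \tag{4.12}$$

*Step 4: the energy balance.* Since $\frac d{dt}E(x)=|\dot x|^2$,
$$\dot\Phi=\langle\dot x,w\rangle=\langle\dot u,w\rangle+\langle\dot\zeta,w\rangle. \tag{4.13}$$
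When $\beta$ is used, $w=f$. Thus the definition of $\rho_\beta$ and formula 4.3 give $\inf|\Phi|\le2\rho^2$. By formulas 4.7, 4.12 and 4.13, the total variation of $\Phi$ is $\lesssim\rho^2+\eta\|\Phi\|_\infty$. Hence $\|\Phi\|_\infty\lesssim\rho^2$. Assumption 4.5 for the test $E-e_\beta$ then gives
$$|\Phi(T)-\Phi(0)|\lesssim\eta\rho^2 .$$

On the other hand, $w=\dot u-Gu+c$, the matrix $G$ is symmetric, and $u$ vanishes at both ends. Consequently $\int_0^T\langle\dot u,w\rangle\,dt=\|\dot u\|_2^2$. Integration of equation 4.13 yields
$$\|u\|_\infty\le\|\dot u\|_2\lesssim\sqrt\eta\,\rho. \tag{4.14}$$

*Step 5: a better index.* Choose a time $t_1$ in the interior of an arc with $|\dot u(t_1)|\lesssim\sqrt\eta\,\rho$. Let $\alpha$ be used at $t_1$, and let $q=g_\alpha-g$. By formulas 4.9 and 4.10, both $|f(t_1)|$ and $|q(x(t_1))-c|$ are $\lesssim\sqrt\eta\,\rho$. By the bounds 4.11 and 4.14, the latter estimate extends to all times:
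$$\|q(x)-c\|_\infty\lesssim\sqrt\eta\,\rho .$$
Since $\dot x-g_\alpha(x)=\dot u-Gu+c-q(x)$, it follows that $\rho_\alpha\lesssim\sqrt\eta\,\rho$. Thus $\rho_\beta\le\rho_\alpha<\rho$, and so $\rho=K\theta$.

Finally, let $\psi\in\mathcal M$ vanish at a point of the path. By inequality 4.8, $\psi(\zeta)$ varies by $\lesssim\eta\rho$. With inequality 4.14 this gives $\|\psi(x)\|_\infty\lesssim\sqrt\eta\,\rho$, and hence $\|\psi(x)\|_\infty\le\rho=K\theta$. ∎

### 4.3 Flat Intervals

From now on $E$ is again the energy of the net. The *monitors* of the output path are the functions $x_p$, $x_p-1$ and $(Hx+b)_p/\kappa$. The monitors of a reduced path, or of a positive multiple of one, are $x_p$ and $(Hx)_p/\kappa$. All their gradients have norm at most 1.

An interval $[s,t]$ is *$\delta$-flat* for such a path if

- $t-s\ge\tau_0$, and the modes at $s$ and $t$ agree;
- every monitor that vanishes along the path at some time in $[s,t]$ is at most $\delta$ in absolute value throughout $[s,s+\tau_0]$.

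Put $\Gamma=4m(2m)^m\kappa^{3m+1}=\kappa^{O(m)}$.

**Lemma 5** *Let $I=[s,t]$ and $\delta\le1/\Gamma$. (a) If $I$ is $\delta$-flat for the output path, then $I$ carries a reduced path. (b) If $I$ is $\delta$-flat for a positive multiple $x$ of a reduced path, then $\operatorname{dist}(x(s),U(I))\le\Gamma\delta$.*

**Proof:** Write $S=S(I)$ and $J=J(I)$, and let $p\in J$. Unit $p$ is saturated at some time, so the monitor $x_p$ or $x_p-1$ vanishes. In case (a) only one of them can do so, since $\delta<1/2$.

The monitor $(Hx+b)_p/\kappa$, respectively $(Hx)_p/\kappa$, also vanishes somewhere. Otherwise $\sigma(\xi_p)$ would be monotone on $I$. Unit $p$ has the same status at both ends, so it would then keep that status throughout.

In case (a), let $v_p$ be the value at which unit $p$ saturates during $I$, or 0 if it never does, and let $c=\Pi_S(Hv+b)$. In case (b), let $v=c=0$. Then $z=x-v$ lies in $\mathbb R^S$, and on $[s,s+\tau_0]$ it satisfies
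$$|z_p|\le\delta\quad(p\in J),\qquad|\dot z-H_Sz-c|\le m\kappa\delta .$$
Let $z^*$ solve $\dot z^*=H_Sz^*+c$ with $z^*(s)=z(s)$. By Gronwall's inequality, $|z-z^*|\le\delta$ on this short interval.

Fix $p\in J$. Let $\nu_j$ be $\tau_0^j$ times the maximum absolute value of the $j$-th derivative of $z_p^*$ on $[s,s+\tau_0]$. Then $\nu_0\le2\delta$. The mean value theorem for finite differences with step $\tau_0/m$ gives
$$\nu_j\le(2m)^m\nu_0+\nu_{j+1}\qquad(1\le j\le m).$$
The Cayley–Hamilton theorem, applied to $\dot z^*$, gives
$$\nu_{m+1}\le\bigl((1+\kappa\tau_0)^m-1\bigr)\max_{j\le m}\nu_j\le\tfrac12\max_{j\le m}\nu_j .$$
Hence $\nu_j\le4m(2m)^m\delta$ for all $j\le m$.

The derivatives of $z_p^*$ of orders $0,\dots,m$ at time $s$ are the left-hand sides of system 2.4 at $z(s)$. They are therefore at most $\Gamma\delta/\kappa$ in absolute value. By (K3), the system has an exact solution within $\Gamma\delta$ of $z(s)$. This proves (b).

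For (a), let $z^\circ$ be the solution of $\dot z^\circ=H_Sz^\circ+c$ that starts at this exact solution. Its coordinates in $J$ vanish identically, so $x-v-z^\circ$ is a reduced path on all of $I$. ∎

### 4.4 Resting and Moving Pieces

Let $x$ be either the output path or a nowhere vanishing reduced path. Put $\gamma=x$ in the first case and $\gamma=x/|x|$ in the second.

**Lemma 6** *There is $R=\kappa^{O(m)}$ such that the domain of $x$ can be cut into $2^{O(m)}$ intervals, each of one of two kinds.*

- *On a **resting** piece, the curve $\gamma$ has diameter at most $1/(4\Gamma)$.*
- *A **moving** piece has duration at most $R$. If $x$ is reduced, there are also $\mu\in\Lambda$ and $a>0$ such that $1/R\le|ae^{-\mu t}x(t)|\le1$ on the piece.*

**Proof:** A function $F(t)$ and a set $\mathcal C$ of $2^{O(m)}$ real numbers will be defined so that $|F|\le\kappa^2$ and, between switches,
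$$\dot F\ge|\dot\gamma|^2\ge\kappa^{-2}\min(1,\Delta),\qquad\Delta=\operatorname{dist}(F,\mathcal C). \tag{4.15}$$

For the output path, let $F=E(x)$. Let $\mathcal C$ consist of the critical values of $E$ on the affine hulls of the faces of the cube. Each face contributes at most one value. If $|\dot x|\le1/\kappa$, then (K3) for system 2.3 gives a critical point $x^*$ of the current hull within distance $\kappa|\dot x|$. Thus $\Delta\le\frac12|\langle x-x^*,\dot x\rangle|\le\kappa|\dot x|^2$, which proves inequality 4.15.

For a reduced path, let $\mathcal C=\Lambda$ and $F=\langle\gamma,H\gamma\rangle=\frac d{dt}\ln|x|$. If $S$ is the current set of unsaturated units, then $\dot\gamma=(H_S-F)\gamma$ and $\dot F=2|\dot\gamma|^2$. Suppose that $F$ lies between consecutive elements $\lambda<\lambda'$ of $\Lambda$. The matrix $(H_S-\lambda)(H_S-\lambda')$ is positive semidefinite, so by (K2)
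$$|\dot\gamma|^2=|H_S\gamma|^2-F^2\ge(F-\lambda)(\lambda'-F)\ge\max\bigl(\Delta^2,\Delta/(2\kappa)\bigr). \tag{4.16}$$
This again gives inequality 4.15.

Put $\epsilon=(16\kappa\Gamma)^{-2}$ and $R=2\kappa^4/\epsilon$. Cut the domain at the first times at which $F$ reaches each number $\mu\pm\epsilon$ with $\mu\in\mathcal C$, and each midpoint of consecutive elements of $\mathcal C$. On each piece, $\Delta=|F-\mu|$ for a fixed $\mu\in\mathcal C$, and either $\Delta\le\epsilon$ throughout or $\Delta\ge\epsilon$ throughout.

In the first case, $|\dot\gamma|\le\kappa\dot F\Delta^{-1/2}$ wherever $\Delta>0$, and $\gamma$ is constant while $F=\mu$. The length of $\gamma$ is thus at most $4\kappa\sqrt\epsilon=1/(4\Gamma)$.

In the second case, $\dot F\ge\epsilon/\kappa^2$, so the duration is at most $R$. For a reduced path, inequality 4.16 bounds the variation of $\ln|e^{-\mu t}x(t)|$ by
$$\int\Delta\,dt\le\int\frac{\dot F}{\Delta}\,dt\le\ln(2\kappa/\epsilon)\le\ln R .$$
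A suitable factor $a$ completes the proof. ∎

### 4.5 The Colors

First consider one moving piece. For the output path put $\tilde x=x$. This is a gradient path for $\tilde E=E$ and the affine hulls of the faces of the cube. For a reduced path put $\tilde x=ae^{-\mu t}x$. This is a gradient path for $\tilde E(x)=\frac12\langle x,(H-\mu)x\rangle$ and the coordinate subspaces. In both cases $\tilde x$ stays in the ball $\mathcal B$ of radius $\sqrt m$ about the origin.

Measuring time in units of $\tau$ replaces $\tilde E$ by $\tau\tilde E$. For every power of two $\tau\in[\tau_0,2R]$, form the tests of section 4.2 for $\tau\tilde E$, with the monitors as $\mathcal M$.

Each $A_\alpha$ contains a point $v\in\{0,1\}^m$, and its slow subspace passes within $4\tau|\nabla\tilde E(v)|$ of $v$. Hence all basic functions and all $g_\beta$ have coefficients of size $\kappa^{O(m)}$. By equation 4.4, there is $R'=\kappa^{O(m)}$, $R'\ge1$, such that each test $D_\beta^j\psi$ and its gradient are bounded by $2^{-j}R'$ on $\mathcal B$. Define
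$$\theta_0=(5KRR'\Gamma)^{-1},\qquad\theta_{i+1}=\theta_i^4\quad(0\le i<m).$$
Then $\log(1/\theta_m)=2^{O(m)}\log\kappa$.

Let $\mathcal F$ consist of the polynomials
$$\psi\pm\theta_m(1+1/K)^l .$$
Here $\psi$ runs through the tests with $2^{-j}R'>\theta_m$, and $l$ runs from 0 until the threshold first exceeds $R'$. There are $2^{O(m)}$ choices of the basic function and of $\beta$, and $2^{O(m)}\log\kappa$ choices for each of $\tau$, $j$ and $l$. Thus
$$|\mathcal F|=2^{O(m)}(\log\kappa)^3 .$$

**Claim.** *Let $s,t$ be times in the piece with equal modes and $t-s\ge\tau_0$, and let $i<m$. Suppose that $\tilde x(s)$ and $\tilde x(t)$ lie within $\theta_{i+1}$ of points $z$ and $z'$ of $\mathcal B$, respectively, at which $\mathcal F$ has the same sign vector. Then $[s,t]$ is $(\theta_i/\Gamma)$-flat for $x$, where a reduced path is scaled so that $x(s)=\tilde x(s)$.*

Indeed, every test satisfies $|\psi(z')-\psi(z)|\le|\psi(z)|/K+2\theta_m$. For the tests used in $\mathcal F$ this follows from the equality of signs, and the other tests are bounded by $\theta_m$. Therefore
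$$|\psi(\tilde x(t))-\psi(\tilde x(s))|\le|\psi(\tilde x(s))|/K+5R'\theta_{i+1}.$$
Choose $\tau$ with $\tau/2\le t-s\le\tau$, and apply lemma 4 with $\theta=\sqrt{5R'}\,\theta_i^2$. Every monitor that vanishes during $[s,t]$ is bounded by $K\theta$ along $\tilde x$. In the reduced case the monitors are linear, and passing from $\tilde x$ to $x$ multiplies them by at most $e^{\kappa\tau_0}\le2$ on $[s,s+\tau_0]$. Since $2K\theta\le\theta_i/\Gamma$, the claim follows.

The colors are counted by the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995): *$N\ge k$ real polynomials of degree at most 2 in $k$ variables realize at most $(16eN/k)^k$ sign vectors in $\{-,0,+\}^N$.* Hence, on a subspace of dimension $k\ge1$, the family $\mathcal F$ has at most $(2^{O(m)}(\log\kappa)^3)^k$ sign vectors.

**Proof of lemma 3(a):** Apply lemma 6 to the output path. The color of a time $t$ consists of its piece, its mode and, on a moving piece, the sign vector of $\mathcal F$ at $x(t)$. There are at most $Z^m$ colors for a suitable $Z=2^{O(m)}(\log\kappa)^3$.

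Every return is $(1/\Gamma)$-flat. On a resting piece this follows from the diameter bound, and on a moving piece from the claim with $i=0$. By lemma 5(a), the return carries a reduced path.

**Proof of lemma 3(b):** Apply lemma 6 to the given reduced path. On a resting piece, the color consists of the piece and the mode, and has rank 1. For a return $I'=[s,t]$, scale the path so that $|x(s)|=1$. Then $|x|\le2$ on $[s,s+\tau_0]$, so $I'$ is $1/(2\Gamma)$-flat. By lemma 5(b), $x(s)$ is within $1/2$ of $U(I')$, whereas its distance from $U(I)$ is 1. The inclusion in lemma 2(a) is therefore strict.

On a moving piece, let $\mathcal X$ be the family of all subspaces $U(S,J)\cap U(I)^\perp$. It has at most $3^m$ members. One of them is $U(I)^\perp$, which contains the path. For a time $t$, let $k_i$ be the least dimension of a member of $\mathcal X$ that lies within $\theta_i$ of $\tilde x(t)$. Since $|\tilde x(t)|\ge1/R>\theta_0$,
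$$1\le k_0\le k_1\le\dots\le k_m\le d\le m .$$
Hence $k_i=k_{i+1}=k$ for some $i<m$. Choose $X\in\mathcal X$ of dimension $k$ within $\theta_{i+1}$ of $\tilde x(t)$.

The color of $t$ consists of the piece, the mode, the index $i$, the subspace $X$, and the sign vector of $\mathcal F$ at the orthogonal projection of $\tilde x(t)$ onto $X$. Its rank is $k$. By Warren's theorem, after $Z$ is enlarged by a factor $2^{O(m)}$, at most $Z^k$ colors have rank $k$.

Let $I'=[s,t]$ be a return with such a color. By the claim and lemma 5(b), $\tilde x(s)$ lies within $\theta_i$ of $U(I')$. This point is orthogonal to $U(I)\subseteq U(I')$, so it also lies within $\theta_i$ of $U(I')\cap U(I)^\perp\in\mathcal X$. By the definition of $k_i$,
$$\dim U(I')-\dim U(I)=\dim\bigl(U(I')\cap U(I)^\perp\bigr)\ge k .$$
This proves lemma 3, and with it theorem 1. ∎

## 5 Network Size Lower Bound

Consider a computation of $n$ binary threshold neurons under fully parallel updates. A Hopfield net *simulates it step by step* if there are a trajectory $y$, times $t_0<t_1<\cdots$ and affine functions $\ell_1,\dots,\ell_n$ such that neuron $j$ is active at step $k$ exactly when $\ell_j(y(t_k))>0$.

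The initial state, the times and the coefficients of the $\ell_j$ may be arbitrary real numbers, and the net may depend on the particular computation. The simulation of Šíma (2000) is of this kind, with $\ell_j=\xi_p-1/2$ for a unit $p$ that stores neuron $j$.

**Theorem 2** *Suppose that a saturated-linear symmetric Hopfield net with $m$ units and $L$-bit weights simulates, step by step, a computation of $n$ binary neurons whose state changes $t^\star$ times. Then*
$$t^\star\le n\,2^{O(m^2)}L^{6m}.$$
*In particular, there are convergent networks of $n$ binary neurons whose step-by-step simulation requires $m^2+m\log L=\Omega(n)$. If $L=2^{O(\sqrt n)}$, then $m=\Omega(\sqrt n)$.*

**Proof:** Let the trajectory have $N$ switches. Between switches, equation 2.1 is affine with matrix $\Pi_SV-\mathrm{Id}$. Its eigenvalues are real, because $\Pi_SV$ has the same characteristic polynomial as $\Pi_SV\Pi_S$. Thus $\ell_j(y(t))$ satisfies a linear differential equation of order $m+1$ with constant coefficients and real characteristic roots. By Rolle's theorem, on each such interval it vanishes identically or has at most $m$ zeros.

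The truth value of $\ell_j(y(t))>0$ therefore changes at most $2(m+1)(N+1)$ times. Summing over $j$ and using theorem 1 gives the first statement.

For the second statement, let $r=\lfloor(n-1)/3\rfloor$. Take neurons $a_k,a'_k$ for $0\le k<r$ and $c_k$ for $0\le k\le r$, and keep any remaining neurons constant. The updates are
$$a'_k\leftarrow a_k,\qquad c_k\leftarrow[\,a_0+\dots+a_{k-1}\ge k\,],\qquad a_k\leftarrow[\,a'_k+c_k-2c_{k+1}+c_r\ge1\,].$$
Two parallel steps increase the binary number $a$ by one, unless all its bits are 1, in which case it is unchanged. This holds at both even and odd times, so the network converges from every initial state. From the zero state it makes at least $2^r-1$ changes, and the first statement applies. ∎

Since theorem 1 is uniform in the initial state, it also limits what one net can do on inputs of unbounded length. Following Siegelmann and Sontag (1995), a binary word $w$ has the code $\sum_i(2w_i+1)4^{-i}$. Let a net *accept* an input if its trajectory enters a prescribed semialgebraic set.

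**Theorem 3** *Fix a saturated-linear symmetric Hopfield net with arbitrary real weights, and let its initial state be a semialgebraic function of the input code. Then the set of $k$ for which $1^k$ is accepted is finite or cofinite. Hence, under these conventions, no fixed net simulates a universal Turing machine.*

**Proof:** The matrix of each mode has real eigenvalues, so its flow is given by polynomials and real exponentials. By theorem 1, every trajectory consists of at most $N+1$ arcs of such flows, where $N$ depends only on the net. One can quantify over the switching times, require each open arc to lie in its mode, and take a finite disjunction over the sequences of modes. This defines the map $(t,y(0))\mapsto y(t)$ by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real parameters.

The set of real codes that lead to acceptance is therefore definable. By the theorem of Wilkie (1996), every definable subset of $\mathbb R$ in this structure is a finite union of points and intervals. The codes $1-4^{-k}$ of the words $1^k$ are increasing, so their acceptance is eventually constant.

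In particular, the words of even length cannot be recognized. Prefixing the input by a fixed program changes its code by an affine map, so a universal net would recognize them. ∎

The use of o-minimality for neural networks goes back to Macintyre and Sontag (1993). It applies over infinite time here because of theorem 1. The same proof covers acceptance by the limit state.

Other encodings can be treated conditionally. If Schanuel's conjecture holds, the theory of the real exponential field is decidable (Macintyre and Wilkie, 1996). Under that conjecture, the formula above shows that a net with rational weights and an accepting set defined over the rationals accepts a decidable language, for every computable encoding of inputs as rational initial states.

## 6 Conclusions and Open Problems

A saturated-linear symmetric net has only boundedly many switches, whatever their amplitudes. For weights of $2^{O(m)}$ bits the bound is $2^{O(m^2)}$. Hence the $18n+7$ units of the known simulation cannot be reduced to $o(\sqrt n)$ in any step-by-step simulation with weights of $2^{O(\sqrt n)}$ bits. No construction attaining the exponent $m^2$ is given here.

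The weights enter the bound only through the number of scales used in section 4.5. It is not shown here whether the factor $(\log\kappa)^{6m}$ can be removed while the exponent $O(m^2)$ is kept. Its removal would extend theorem 2 to arbitrary real weights.

Theorem 1 says nothing about when the switches occur. A single unit with feedback weight 2 and zero bias, started at a small $\delta>0$, saturates only at time $\ln(1/(2\delta))$. For this reason the theorem gives no numerical method for predicting the outcome of a computation. It would be interesting to know whether the decidability statement in section 5 can be proved without Schanuel's conjecture.
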